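# Optimal Learning of Latent Trees with Anisotropic Vector Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We study structure learning for Gaussian latent trees whose nodes are $l$-dimensional vectors and whose edges may transmit some directions far better than others. Existing guarantees require cross-covariances of full rank and deteriorate with the smallest canonical correlation. We ask what can be learned from a bound $\rho$ on the information distance alone. First, when no edge is nearly deterministic in any direction, we give a polynomial-time algorithm that uses $O(e^{4\rho/l}\log p+me^{2\rho/l})$ samples, for $p$ observed nodes and $m$ arbitrary corruptions per coordinate. Second, we show that the tree is identifiable whenever the observed cross-covariances have rank greater than $3l/4$, and that this threshold is exact. Finally, we prove that both exponents in our sample complexity are optimal for every $l\ge2$. The rate $e^{2\rho/l}$ stated by Zhang and Tan (2021) is therefore unattainable in general. For $l\ge3$, every method based on plug-in information distances needs order $e^{2\rho}$ samples and is exponentially suboptimal.

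## 1 Introduction

Latent tree models explain the dependence among observed variables through a tree that also contains hidden variables. Most learning algorithms with guarantees estimate an additive distance between observed nodes and then fit a tree to it. Examples are Neighbor Joining (NJ) [2], Recursive Grouping (RG), Chow-Liu Recursive Grouping (CLRG) [3] and Spectral NJ (SNJ) [4]. Later work on noisy observations [7] and on query complexity [8] also proceeds through such distances.

When the nodes are Gaussian vectors in $\mathbb R^l$, each pair of nodes has $l$ canonical correlations. The information distance is the negative logarithm of their product. Anandkumar et al. [5] and Huang et al. [6] assume that all $l$ are nonzero, and the sample complexity in [5] grows as the smallest one shrinks. Zhang and Tan [1] instead give bounds in terms of the largest information distance $\rho_{\max}$. They state that order $e^{2\rho_{\max}/l}$ samples suffice, even with corruptions, and that order $e^{2\rho_{\max}/(3l)}$ are necessary.

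Their upper bounds use an inequality displayed after their Assumption 5. For identity node covariances, it says that every canonical correlation is at least $e^{-\rho_{\max}/l}$. This is true when the canonical correlations of each pair are equal. It does not follow from their assumptions, because a minimum can lie far below a geometric mean, so it must be read as an extra hypothesis. This raises a question with no scalar counterpart: *does the weakest direction determine how hard the tree is to learn, or can the strong directions make up for it?*

Firstly, we show that the strong directions do compensate. Suppose that on each edge at least $j\ge2$ canonical correlations are bounded away from one. Our algorithm, Robust Flattening and Closure (RFC), learns the tree from order $e^{4\rho_{\max}/j}$ samples, however unequal the canonical correlations are. It tolerates the arbitrary corruptions of [1], allows unbounded degrees and observed internal nodes, and needs only the distances between nearby nodes to be bounded.

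Secondly, we determine how much of the full-rank assumption is needed. Observed cross-covariances of rank greater than $3l/4$ always determine the tree. At rank $\lfloor 3l/4\rfloor$, all three binary trees on four leaves can produce the same distribution.

Finally, we prove matching impossibility results. The optimal dependence on $\rho_{\max}$ is exactly $e^{4\rho_{\max}/\max\{j,2\}}$. This is $e^{4\rho_{\max}/l}$ when $j=l\ge2$. It is $e^{2\rho_{\max}}$, in every dimension, under the stated assumptions of [1], which give only $j=1$. We also show that plug-in information distances lose the information needed to reach the optimal rate.

Testing splits by the rank of a flattening is an established idea for discrete models [9, 10, 11] and for linear Gaussian models [12, 13]. Those works concern generic parameters or impose full-rank or faithfulness conditions. Our factorization (7) is the Gaussian counterpart of one in [11]. Quartet tests that may abstain appear in [5], and inferring long quartets from short ones goes back to [14]. What is new here is the worst-case singular value bounds, the resulting rates and rank threshold, and the constructions showing that they are exact.

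**Notation.** We write $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ for singular values, $\|A\|$ for the operator norm and $A\oplus B$ for a block diagonal matrix. The node set of the path from $x$ to $y$, endpoints included, is $\mathcal P(x,y)$. Unless stated otherwise, constants depend only on $l$ and on the parameters $\lambda,\gamma$ of Section 2.2.

## 2 Preliminaries and problem statement

### 2.1 System model

Let $\mathbb T=(\mathcal V,\mathcal E)$ be a tree with a set $\mathcal V_{\rm obs}$ of $p\ge4$ observed nodes. Every other node is hidden and has degree at least three. Each node carries a random vector in $\mathbb R^l$. These vectors are jointly Gaussian with mean zero and nonsingular covariance $\Sigma$. They are Markov on $\mathbb T$, and adjacent nodes are not independent.

The data are $n$ i.i.d. samples of the observed nodes, arranged in an $n\times pl$ matrix. As in [1], an adversary who sees this matrix may replace up to $m$ entries of each column by arbitrary values. A decoder must recover $\mathbb T$, up to relabeling of hidden nodes, from the resulting matrix $X$.

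The *canonical correlations* of nodes $x$ and $y$ are the singular values of
$$W_{xy}=\Sigma_{xx}^{-1/2}\Sigma_{xy}\Sigma_{yy}^{-1/2}.$$
We have $W_{xx}=I$, and $\|W_{xy}\|<1$ for $x\neq y$. The Markov property gives
$$W_{xz}=W_{xy}W_{yz}\qquad\text{whenever }y\in\mathcal P(x,z).\tag{1}$$
We write $R$ for the correlation matrix of the $pl$ observed coordinates and $R_{xy}$ for its blocks.

### 2.2 Distributional assumptions

**Assumption 1.** There is $\lambda\in(0,1]$ such that $R_{xx}\succeq\lambda I$ for every observed node $x$.

**Assumption 2.** There are $j\in\{1,\dots,l\}$ and $\gamma\in(0,1)$ such that, on every edge, at least $j$ canonical correlations are at most $\gamma$.

Assumption 2 keeps adjacent nodes from being near copies of each other. The case $j=l$ asks for this in every direction, and the case $j=1$ in just one.

In [1] it is assumed that $\det\Sigma_{xx}\ge\delta_{\min}$, that variances are at most $\sigma_{\max}^2$, and that edges have length at least $\rho_{\min}$. These conditions imply ours with $\lambda=\delta_{\min}/(e\sigma_{\max}^{2l})$, $j=1$ and $\gamma=e^{-\rho_{\min}/l}$. We assume no lower bound on any individual canonical correlation.

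### 2.3 Information distance

The information distance is $\mathrm d(x,y)=-\log|\det W_{xy}|\in[0,\infty]$. It is additive along paths by (1). Let $\rho_{\max}=\max_{x,y\in\mathcal V}\mathrm d(x,y)$. We also use a local version, in the spirit of the depth conditions of [5, 14].

**Definition 1.** The *branches* at a node $u$ are the components of $\mathbb T-u$, together with $\{u\}$ if $u$ is observed. The *local distance* $\rho_{\rm loc}$ is the least number such that any two branches at the same node contain observed nodes, one in each, within distance $\rho_{\rm loc}$.

Clearly $\rho_{\rm loc}\le\rho_{\max}$. In a hidden Markov model whose edges have length $g$, we have $\rho_{\rm loc}\le4g$, whereas $\rho_{\max}$ grows linearly with the length of the chain.

## 3 Learning latent trees from flattenings

### 3.1 Singular values of flattenings

For observed nodes $a,a',b,b'$, not necessarily distinct, define the $2l\times2l$ *flattening*
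$$W[a,b;a',b']=\begin{pmatrix}W_{aa'}&W_{ab'}\\W_{ba'}&W_{bb'}\end{pmatrix},$$
and define $R[a,b;a',b']$ in the same way. Let
$$k=\lceil j/4\rceil-1,\qquad s=\min_{x,y\in\mathcal V_{\rm obs}}\sigma_{l-k}(W_{xy}).$$
Thus $s$ ignores the $k$ weakest directions of every pair.

**Proposition 1.** Suppose that Assumption 2 holds.

1. If $\mathcal P(a,a')$ and $\mathcal P(b,b')$ intersect, then $W[a,b;a',b']$ or $W[a,b';a',b]$ has rank at most $l$.
2. If the two paths are disjoint, then each of these two matrices $F$ satisfies
$$\sigma_{l+1}(F)\ge(1-\gamma)\max\left\{e^{-(\mathrm d(a,a')+\mathrm d(b,b'))/j},\ e^{-\rho_{\max}},\ s^2\right\}.\tag{2}$$

To estimate a determinant, one must resolve the smallest singular value. To certify that two paths are disjoint, it is enough to resolve the $(l+1)$-st of $2l$ singular values.

### 3.2 Robust estimation of correlations

We use the quadrant correlation [15]; see [16] for related pairwise estimators under cellwise contamination. With $\operatorname{sgn}(0)=1$, define for columns $\alpha,\beta$
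$$\hat R_{\alpha\beta}=\sin\Big(\frac{\pi}{2n}\sum_{i=1}^n\operatorname{sgn}(X_{i\alpha})\operatorname{sgn}(X_{i\beta})\Big).\tag{3}$$
For a confidence parameter $\eta\in(0,1)$, let
$$t=2\pi l\Big(\sqrt{\log(pl/\eta)/n}+2m/n\Big).\tag{4}$$

**Proposition 2.** With probability at least $1-\eta$, every flattening of $\hat R$ is within $t$, in operator norm, of the corresponding flattening of $R$.

### 3.3 Robust Flattening and Closure algorithm

RFC declares two paths disjoint when both estimated flattenings have $(l+1)$-st singular value above $t$. On the event of Proposition 2, such a declaration is never wrong, but the test may miss pairs of long paths. Two rounds of transitive closure recover the missed pairs, and the tree is then read from its splits. The pseudo-code is in Appendix A.

The algorithm computes $O(p^4)$ singular value decompositions of size $2l$ and runs in polynomial time. Its only inputs besides the data are $l$, $m$ and $\eta$.

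**Theorem 1.** Under Assumptions 1 and 2, let
$$\Lambda=\lambda(1-\gamma)\max\{e^{-2\rho_{\rm loc}/j},\ e^{-\rho_{\max}},\ s^2\},$$
and suppose that $\Lambda>0$. Then RFC outputs $\mathbb T$ with probability at least $1-\eta$ if
$$n>\frac{64\pi^2l^2}{\Lambda^2}\log\frac{pl}{\eta}+\frac{16\pi l}{\Lambda}\,m.\tag{5}$$

For $j=l$, the first term of the maximum gives the sample complexity
$$O\big(e^{4\rho_{\rm loc}/l}\log(p/\eta)+me^{2\rho_{\rm loc}/l}\big).$$
The second term is the relevant one when $j=1$. The third can be positive even when all distances between distinct observed nodes are infinite.

### 3.4 Identifiability without full rank

**Theorem 2.** Let $l\ge2$.

1. If $\operatorname{rank}\Sigma_{xy}>3l/4$ for all observed $x,y$, then every model of Section 2.1 with the same observed distribution has the same tree.
2. There is a distribution on four observed nodes, with $\operatorname{rank}\Sigma_{xy}\ge\lfloor3l/4\rfloor$ for all pairs, that is realized by a model on each of the three binary trees with these leaves.

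Full rank is therefore the right worst-case requirement when $l\le4$, and it can be relaxed for every $l\ge5$.

## 4 Impossibility results

### 4.1 Arbitrary decoders

**Definition 2.** Fix $l,j,\gamma,\lambda$. Let $\mathcal G(p,\rho)$ be the class of models with $p$ observed nodes that satisfy Assumptions 1 and 2 and have $\rho_{\max}\le\rho$. Let $\mathcal L(p,\rho)$ be the larger class in which only $\rho_{\rm loc}\le\rho$ is required. For a class $\mathcal C$, let $n^*(\mathcal C)$ be the least $n$ at which some decoder has error probability at most $\eta$ for every model in $\mathcal C$ and every adversary.

Put $J=\max\{j,2\}$ and
$$\Psi(x)=e^{4\rho/J}\log x+m\,e^{2\rho/J}.$$

**Theorem 3.** There are $c>0$ and a constant $C_\gamma$, the latter depending only on $\gamma$, such that the following hold for all $p\ge4$, $m\ge0$, $\eta\le1/16$ and $\rho\ge C_\gamma l$.

1. $n^*(\mathcal G(p,\rho))\ge c\,\Psi(1/\eta)$.
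2. $n^*(\mathcal L(p,\rho))\ge c\,\Psi(p/\eta)$.
3. If $j=1$, then $n^*(\mathcal G(p,\rho))\ge c\,\Psi(p/\eta)$.

Combining Theorems 1 and 3 gives the minimax rates.

**Corollary 1.** In the range of Theorem 3,
$$\begin{aligned}
n^*(\mathcal G(p,\rho))&=\Theta\big(e^{2\rho}\log(p/\eta)+me^{\rho}\big)&&\text{if }j=1,\\
n^*(\mathcal L(p,\rho))&=\Theta\big(e^{4\rho/j}\log(p/\eta)+me^{2\rho/j}\big)&&\text{if }j\ge2.
\end{aligned}\tag{6}$$
For $j\ge2$, the quantity $n^*(\mathcal G(p,\rho))$ lies between constant multiples of $\Psi(1/\eta)$ and $\Psi(p/\eta)$.

When $j=l\geq 2$, the proofs give upper and lower constants whose ratio is at most $l^3$ times a function of $\gamma$ and $\lambda$. The rate $e^{4\rho/l}$ thus remains meaningful as $l$ grows.

The hard instances compare a binary tree on four leaves with a star. One pair of leaves is weak in half of the directions, and the other pair is weak in the other half. For odd $j$, an additional two-dimensional construction divides the weakness evenly.

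These four-leaf models have identity node covariances, invertible cross-covariances, degree at most four and edge lengths at least $\log(1/\gamma)$. They satisfy Assumptions 1–5 of [1]. Hence, for $l\ge2$, no decoder attains the rate $e^{2\rho_{\max}/l}$ under those assumptions alone.

The next result shows that the exponent $4/l$ persists for binary trees when $4$ divides $l$.

**Proposition 3.** For each $l\ge2$ there are $\gamma<1$ and $\lambda>0$ with the following property. For $j=l$, $\eta\le1/16$ and all large $\rho$, learning the binary trees in $\mathcal G(4,\rho)$ requires $\Omega(e^{\rho/\lceil l/4\rceil})$ clean samples.

### 4.2 Decoders based on information distances

Let $\hat\Sigma$ be the sample covariance of clean data. The *plug-in distances* are
$$\hat{\mathrm d}(x,y)=-\log\frac{|\det\hat\Sigma_{xy}|}{|\det\hat\Sigma_{xx}\det\hat\Sigma_{yy}|^{1/2}}.$$
NJ, SNJ, RG and CLRG see the data only through these numbers. So do their robust versions in [1] when the corruption level is zero.

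**Theorem 4.** Fix $l\ge3$ and $\gamma\in(0,1)$, and let $j=l$. Let $n,\rho\to\infty$ with $n=o(e^{2\rho})$. Then every decoder that depends on the data only through the plug-in distances has worst-case success probability at most $1/3+o(1)$ over the binary trees in $\mathcal G(4,\rho)$.

In the range $e^{4\rho/l}\ll n\ll e^{2\rho}$, RFC succeeds with high probability, while these decoders do no better in the worst case than a random guess.

### 4.3 Comparison of sample complexities

| | $j=1$ | $j=l\ge3$ |
|---|---|---|
| Lower bound of [1] | $e^{2\rho/(3l)}$ | $e^{2\rho/(3l)}$ |
| Upper bound of [1], which needs the extra hypothesis | $e^{2\rho/l}$ | $e^{2\rho/l}$ |
| Lower bound for plug-in distances (Theorems 3 and 4) | $e^{2\rho}$ | $e^{2\rho}$ |
| RFC and the minimax rate (Theorems 1 and 3) | $e^{2\rho}$ | $e^{4\rho/l}$ |

*Table 1: Dependence on the bound $\rho$ on $\rho_{\max}$, for clean data and fixed $p$, $l$ and $\eta$.*

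## 5 Conclusions and future works

We determined the optimal dependence of the sample complexity on the information distance for Gaussian latent trees with vector variables. When edges are noisy in every direction and $l\ge2$, it is $e^{4\rho/l}$, the inverse fourth power of the smallest allowed geometric mean of the canonical correlations. A rank test attains this rate, and plug-in distances cannot when $l\ge3$. Any fraction of the directions below one quarter may be lost entirely without losing identifiability.

Three refinements remain open. For $j\ge2$, we have shown that $\log p$ multiplies $e^{4\rho/j}$ in the class $\mathcal L$, but not in the smaller class $\mathcal G$. For binary trees with $j=l$ not divisible by four, our bounds on the exponent are $1/\lceil l/4\rceil$ and $4/l$. We have also not optimized the polynomial factor in $l$.

## References

[1] F. Zhang and V. Y. F. Tan. Robustifying algorithms of learning latent trees with vector variables. *NeurIPS*, 2021. arXiv:2106.00885.

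[2] N. Saitou and M. Nei. The neighbor-joining method: a new method for reconstructing phylogenetic trees. *Mol. Biol. Evol.*, 1987.

[3] M. J. Choi, V. Y. F. Tan, A. Anandkumar and A. S. Willsky. Learning latent tree graphical models. *JMLR*, 2011.

[4] A. Jaffe, N. Amsel, Y. Aizenbud, B. Nadler, J. T. Chang and Y. Kluger. Spectral neighbor joining for reconstruction of latent tree models. *SIAM J. Math. Data Sci.*, 2021.

[5] A. Anandkumar, K. Chaudhuri, D. Hsu, S. M. Kakade, L. Song and T. Zhang. Spectral methods for learning multivariate latent tree structure. *NIPS*, 2011.

[6] F. Huang, U. N. Niranjan, I. Perros, R. Chen, J. Sun and A. Anandkumar. Guaranteed scalable learning of latent tree models. *UAI*, 2019.

[7] M. Casanellas, M. Garrote-López and P. Zwiernik. Identifiability in robust estimation of tree structured models. *Bernoulli*, 2024.

[8] L. Devroye, G. Lugosi and P. Zwiernik. Learning latent tree models with small query complexity. arXiv:2408.15624.

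[9] N. Eriksson. Tree construction using singular value decomposition. In *Algebraic Statistics for Computational Biology*, 2005.

[10] E. S. Allman and J. A. Rhodes. The identifiability of tree topology for phylogenetic models, including covarion and mixture models. *J. Comput. Biol.*, 2006.

[11] M. Ishteva, H. Park and L. Song. Unfolding latent tree structures using 4th order tensors. *ICML*, 2013.

[12] S. Sullivant, K. Talaska and J. Draisma. Trek separation for Gaussian graphical models. *Ann. Statist.*, 2010.

[13] B. Huang, C. J. H. Low, F. Xie, C. Glymour and K. Zhang. Latent hierarchical causal structure discovery with rank constraints. *NeurIPS*, 2022.

[14] P. L. Erdős, M. A. Steel, L. A. Székely and T. J. Warnow. A few logs suffice to build (almost) all trees (I). *Random Structures Algorithms*, 1999.

[15] N. Blomqvist. On a measure of dependence between two random variables. *Ann. Math. Statist.*, 1950.

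[16] P.-L. Loh and X. L. Tan. High-dimensional robust precision matrix estimation: cellwise corruption under ε-contamination. *Electron. J. Stat.*, 2018.

[17] C. Semple and M. Steel. *Phylogenetics*. Oxford University Press, 2003.

[18] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[19] S. Bubeck, J. Ding, R. Eldan and M. Z. Rácz. Testing for high-dimensional geometry in random graphs. *Random Structures Algorithms*, 2016.

# Supplementary materials

## A Pseudo-code of RFC in Section 3.3

**Input:** Data matrix $X$, dimension $l$, corruption level $m$, confidence parameter $\eta$.

**Output:** A latent tree.

1. Compute $\hat R$ and $t$ from (3) and (4).
2. Let $\mathcal Q$ be the set of $(a,a',b,b')\in\mathcal V_{\rm obs}^4$ such that $\sigma_{l+1}(\hat R[a,b;a',b'])>t$ and $\sigma_{l+1}(\hat R[a,b';a',b])>t$.
3. For each $(a,a')$, enlarge $\mathcal Q$ by replacing the relation $\{(b,b'):(a,a',b,b')\in\mathcal Q\}$ with its transitive closure.
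4. For each $(b,b')$, do the same for the relation $\{(a,a'):(a,a',b,b')\in\mathcal Q\}$.
5. For each $(a,a',b)$ such that $S=\{b':(a,a',b,b')\in\mathcal Q\}$ is nonempty, record the split $\{S,\mathcal V_{\rm obs}\setminus S\}$.
6. Return the tree whose edges induce exactly the recorded splits. If there is none, report failure.

Step 6 uses Buneman's splits-equivalence theorem [17, Section 3.1]. A tree in which every node of degree at most two is labeled is determined by the splits of the labels that its edges induce. It can be built from these splits in polynomial time.

## B Proofs of results in Section 3.1

**Proof of Proposition 1.** *Part 1.* Let $u$ lie on both paths. Write $x\sim y$ if $u\notin\mathcal P(x,y)$. This relation is symmetric and transitive, and $a\not\sim a'$ and $b\not\sim b'$.

If $a\not\sim b'$ and $b\not\sim a'$, then (1) gives
$$W[a,b;a',b']=\begin{pmatrix}W_{au}\\W_{bu}\end{pmatrix}\begin{pmatrix}W_{ua'}&W_{ub'}\end{pmatrix},$$
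which has rank at most $l$. Likewise, $W[a,b';a',b]$ has rank at most $l$ if $a\not\sim b$ and $b'\not\sim a'$.

If neither case applies, then one of $a\sim b'$, $b\sim a'$ holds, and one of $a\sim b$, $b'\sim a'$ holds. Each of the four combinations yields $a\sim a'$ or $b\sim b'$, a contradiction.

*Part 2.* By symmetry it suffices to treat $F=W[a,b;a',b']$. Let $u\in\mathcal P(a,a')$ and $v\in\mathcal P(b,b')$ be the ends of the shortest path joining the two paths. Then $u\ne v$, and (1) gives
$$F=YKZ,\qquad Y=W_{au}\oplus W_{bv},\quad K=\begin{pmatrix}I&W_{uv}\\W_{vu}&I\end{pmatrix},\quad Z=W_{ua'}\oplus W_{vb'}.\tag{7}$$
The eigenvalues of $K$ are $1\pm\sigma_i(W_{uv})$, and all are positive. The matrix $W_{uv}$ is an edge matrix multiplied by a contraction, so at least $j$ of its singular values are at most $\gamma$. Hence
$$\sigma_{l+j}(K)\ge1-\gamma.\tag{8}$$

Since $Y$ and $Z$ are contractions, the ratios $r_i=\sigma_i(F)/\sigma_i(K)$ lie in $[0,1]$. Therefore
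$$\prod_{i=l+1}^{l+j}r_i\ \ge\ \prod_{i=1}^{2l}r_i=|\det Y\det Z|=e^{-\mathrm d(a,a')-\mathrm d(b,b')}.$$
Some $i\in\{l+1,\dots,l+j\}$ thus has $r_i\ge e^{-(\mathrm d(a,a')+\mathrm d(b,b'))/j}$. By (8), $\sigma_{l+1}(F)\ge\sigma_i(F)\ge(1-\gamma)r_i$. This is the first bound in (2).

For the other two bounds we use a form of Weyl's inequality. For $N\times N$ matrices $A,B$ and $0\le h<i\le N$,
$$\sigma_{i-h}(AB)\ge\sigma_{N-h}(A)\,\sigma_i(B).$$
To see this, take $z$ in the span of the top $i$ right singular vectors of $B$. Requiring $Bz$ to lie in the span of the top $N-h$ right singular vectors of $A$ imposes at most $h$ linear conditions, and the claim follows from the max-min formula. By transposition, the same bound holds for $BA$. Applying it twice gives
$$\sigma_{l+1}(F)\ge\sigma_{2l-h}(Y)\,\sigma_{l+1+2h}(K)\,\sigma_{2l-h}(Z)\qquad(0\le 2h<l).\tag{9}$$

Take $h=0$. The smallest singular value of a contraction is at least the absolute value of its determinant. Thus
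$$-\log\big(\sigma_{2l}(Y)\sigma_{2l}(Z)\big)\le\max\{\mathrm d(a,u),\mathrm d(b,v)\}+\max\{\mathrm d(u,a'),\mathrm d(v,b')\}\le\rho_{\max},$$
because each of the four possible sums is at most the distance between the two observed nodes involved. With (8), this gives the second bound.

Take $h=2k$. Since $W_{aa'}=W_{au}W_{ua'}$ and both factors are contractions, each factor has $\sigma_{l-k}\ge s$. The same holds for $W_{bv}$ and $W_{vb'}$. Hence $\sigma_{2l-2k}(Y)\ge s$ and $\sigma_{2l-2k}(Z)\ge s$. As $1+4k\le j$, inequalities (8) and (9) give the third bound. ∎

## C Proofs of results in Sections 3.2 and 3.3

**Proof of Proposition 2.** For centered jointly Gaussian variables with correlation $r$, the product of their signs has mean $(2/\pi)\arcsin r$. Apply Hoeffding's inequality and a union bound over the pairs of distinct columns. With probability at least $1-\eta$, every average of clean sign products is within $2\sqrt{\log(pl/\eta)/n}$ of its mean.

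The adversary changes at most $2m$ terms of each average, and so moves it by at most $4m/n$. Since the sine is 1-Lipschitz and $\hat R$ has unit diagonal, every entry of $\hat R-R$ is at most $t/(2l)$ in absolute value. A $2l\times2l$ matrix with such entries has norm at most $t$. ∎

**Lemma 4.** Let $U$ be a component of $\mathbb T-u$ for some node $u$. Any two observed nodes in $U$ are joined by a sequence of observed nodes in $U$ whose consecutive distances are at most $\rho_{\rm loc}$.

**Proof.** We use induction on $|U|$. Let $v\in U$ be the neighbor of $u$. The observed nodes of $U$ are partitioned by the branches at $v$ that do not contain $u$. Each of these is either $\{v\}$ or a smaller component, inside which the claim holds by induction. Any two of them are linked by a pair of observed nodes within distance $\rho_{\rm loc}$, by Definition 1. ∎

**Proof of Theorem 1.** Work on the event of Proposition 2. Condition (5) gives $t<\Lambda/2$. Call $(a,a',b,b')$ *disjoint* if $\mathcal P(a,a')\cap\mathcal P(b,b')=\emptyset$.

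Let $G_x=\operatorname{diag}(\Sigma_{xx})^{-1/2}\Sigma_{xx}^{1/2}$. Then $R_{xy}=G_xW_{xy}G_y^\top$ and $G_xG_x^\top=R_{xx}\succeq\lambda I$. A flattening of $R$ therefore has the same rank as the corresponding flattening of $W$, and its singular values are at least $\lambda$ times as large.

*Every member of $\mathcal Q$ is disjoint.* If a quadruple is not disjoint, Proposition 1(1) shows that one of its estimated flattenings has $\sigma_{l+1}\le t$. Step 2 therefore rejects it. Steps 3 and 4 preserve disjointness, because $\mathcal P(x,z)\subseteq\mathcal P(x,y)\cup\mathcal P(y,z)$.

*Every disjoint quadruple enters $\mathcal Q$.* Suppose first that $\mathrm d(a,a')$ and $\mathrm d(b,b')$ are both at most $\rho_{\rm loc}$. By Proposition 1(2), both estimated flattenings have $\sigma_{l+1}\ge\Lambda-t>t$. Step 2 accepts the quadruple.

Suppose next that only $\mathrm d(a,a')\le\rho_{\rm loc}$ is known. The nodes $b,b'$ lie in one component $U$ of $\mathbb T-\mathcal P(a,a')$. This is also a component of $\mathbb T-u$, where $u$ is the node of the path adjacent to $U$. Lemma 4 gives a sequence $b=b_0,\dots,b_r=b'$ in $U$ such that Step 2 accepts every $(a,a',b_{i-1},b_i)$. Step 3 then adds $(a,a',b,b')$.

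For a general disjoint quadruple, apply Lemma 4 to $a,a'$ in their component of $\mathbb T-\mathcal P(b,b')$. Every resulting $(a_{i-1},a_i,b,b')$ is present after Step 3, so Step 4 adds $(a,a',b,b')$.

*The splits are correct.* The sets $S$ in Step 5 are now exactly the sets of observed nodes in the components of $\mathbb T-\mathcal P(a,a')$. Each is one side of an edge. Conversely, consider an edge $uv$. If $u$ is observed, take $a=a'=u$. Otherwise $u$ has degree at least three, and we take observed nodes $a,a'$ from two branches at $u$ that do not contain $v$. In both cases the side of the edge containing $v$ is a component of $\mathbb T-\mathcal P(a,a')$. Hence Step 6 returns $\mathbb T$. ∎

## D Proofs of results in Section 3.4

**Proof of Theorem 2.** *Part 1.* Every model has nonsingular covariance, so it satisfies Assumptions 1 and 2 with $j=l$ and some $\lambda>0$, $\gamma<1$. For $j=l$ we have $l-k=\lfloor3l/4\rfloor+1$, so the rank hypothesis says that $s>0$. This is a property of the observed distribution.

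Theorem 1 therefore applies to any two models with that distribution. For $m=0$, $\eta=1/3$ and large $n$, RFC outputs each of their trees with probability at least $2/3$. The two trees must coincide.

*Part 2.* Label the leaves $1,2,3,4$. Partition the $l$ coordinates into four sets $S_1,\dots,S_4$, possibly empty, of size at most $\lceil l/4\rceil$. Let $Q_i$ be the coordinate projection onto $S_i$, and let $P_i=I-Q_i$. Let $G$ be the $l\times l$ Hilbert matrix, which is positive definite and has no vanishing minor.

Take independent $g\sim\mathcal N(0,G)$ and $\nu\sim\mathcal N(0,I)$. Define the hidden nodes by
$$u=g+(Q_1+Q_2)\nu,\qquad v=g+(Q_3+Q_4)\nu.$$
The difference $u-v$ determines $\nu$, so $(g,\nu)\mapsto(u,v)$ is a linear bijection. Thus $(u,v)$ has nonsingular covariance. Also $\Sigma_{uv}=G$.

Let $\bar\imath$ be the partner of $i$ in the pairing $12|34$. With independent noises $\xi_i\sim\mathcal N(0,2I-Q_{\bar\imath})$, set
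$$x_i=P_iu+\xi_i\quad(i=1,2),\qquad x_i=P_iv+\xi_i\quad(i=3,4).\tag{10}$$
This is a nonsingular model on the binary tree $12|34$. Adjacent nodes are dependent, since $P_i\ne0$ for $l\ge2$. For every $i$,
$$x_i=P_ig+(Q_{\bar\imath}\,\nu+\xi_i).$$
The four terms in parentheses are independent $\mathcal N(0,2I)$ vectors, and they are independent of $g$. The law of the leaves therefore does not depend on the pairing, and the same construction realizes it on $13|24$ and $14|23$.

Finally, for $i\ne i'$, the matrix $\Sigma_{ii'}=P_iGP_{i'}$ has rank $l-\max\{|S_i|,|S_{i'}|\}\ge\lfloor3l/4\rfloor$. ∎

## E Proofs of results in Section 4.1

We specify a model by assigning to each edge $xy$ a nonzero matrix $W_{xy}=W_{yx}^\top$ of norm less than one. Root the tree anywhere and give the root the law $\mathcal N(0,I)$. Generate each child $x$ from its parent $y$ as $W_{xy}y$ plus independent $\mathcal N(0,I-W_{xy}W_{xy}^\top)$ noise. Every node then has covariance $I$, so Assumption 1 holds.

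We use three standard facts. First, if $\Sigma,\Sigma'\succeq\mu I$ and $\Delta=\Sigma-\Sigma'$, the two Kullback–Leibler divergences between $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma')$ have sum
$$\tfrac12\operatorname{tr}(\Sigma^{-1}\Delta\,\Sigma'^{-1}\Delta)\le\|\Delta\|_F^2/(2\mu^2).\tag{11}$$
Second, if $n$ samples distinguish $\mathbb P_1$ from $\mathbb P_0$ with both errors at most $\eta$, then
$$n\,\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\ge\log\frac1{4\eta}.\tag{12}$$
Third, if $n$ samples identify each of $\mathbb P_1,\dots,\mathbb P_q$ with error at most $\eta$, then for any $\mathbb P_0$,
$$n\max_i\mathrm{KL}(\mathbb P_i\|\mathbb P_0)\ge(1-\eta)\log q-\log2.\tag{13}$$
The last two follow from the Bretagnolle–Huber and Fano inequalities [18, Chapter 2].

**Lemma 5.** For every $\varepsilon\in(0,1/2]$ there are two models with four observed leaves and identity node covariances, one on the binary tree $12|34$ and one on the star, with the following properties. Here $C$ depends only on $\gamma$.

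1. Both satisfy Assumption 2, and all their edge matrices are invertible.
2. Each leaf edge has length at most $\frac J4\log(1/\varepsilon)+Cl$, and the internal edge has length at most $Cl$.
3. The divergence between their observed distributions, in either order, is at most $Cl\varepsilon^2$.

**Proof.** In the binary model, attach leaves $1,2$ to a hidden node $u$ and leaves $3,4$ to a hidden node $v$. Leaf $i$ has edge matrix $\theta A_i$, and $W_{uv}=M$. In the star, leaf $i$ has edge matrix $\theta B_i$. The scalar $\theta$ is chosen below.

Apart from a factor $\theta^2$, the cross-covariances in the binary model are
$$A_1A_2^\top,\qquad A_3A_4^\top,\qquad A_iMA_{i'}^\top\quad(i\le2<i').$$
Those in the star are $B_iB_{i'}^\top$. We build all these matrices as direct sums of small blocks. In each block, corresponding cross-covariances will differ by $O(\varepsilon)$, with a constant depending only on $\gamma$.

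Three of the blocks are one-dimensional.

| Block | $M$ | $A_1,A_2,A_3,A_4$ | $B_1,B_2,B_3,B_4$ |
|---|---|---|---|
| 0 | $1-\varepsilon$ | $1,1,1,1$ | $1,1,1,1$ |
| I | $\gamma$ | $\sqrt\varepsilon,\sqrt\varepsilon,1,1$ | $\gamma\sqrt\varepsilon,\gamma\sqrt\varepsilon,1,1$ |
| II | $\gamma$ | $1,1,\sqrt\varepsilon,\sqrt\varepsilon$ | $1,1,\gamma\sqrt\varepsilon,\gamma\sqrt\varepsilon$ |

In block 0 the differences are at most $\varepsilon$. In block I only the pair $12$ differs, and it does so by $(1-\gamma^2)\varepsilon$. Block II is its mirror image.

Block III is two-dimensional. Let $z=\varepsilon^{3/4}$, $\kappa=\gamma^{-2}-1$ and $M=\gamma I_2$, and set
$$A_1=\begin{pmatrix}1&0\\0&z\end{pmatrix},\qquad A_2=\begin{pmatrix}z&0\\0&1\end{pmatrix},\qquad A_3=A_4=B_3=B_4=\begin{pmatrix}1&-1\\\varepsilon^{1/4}&0\end{pmatrix},$$
$$B_1=\gamma\begin{pmatrix}1&0\\\kappa z&(1+\kappa)z\end{pmatrix},\qquad B_2=\gamma\begin{pmatrix}(1+\kappa)z&\kappa z\\0&1\end{pmatrix}.$$
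The pair $34$ agrees exactly. For the pair $12$,
$$A_1A_2^\top=zI_2,\qquad B_1B_2^\top=\begin{pmatrix}z&0\\2\kappa z^2&z\end{pmatrix},$$
so the difference has norm $2\kappa\varepsilon^{3/2}$. For $i\le2<i'$, the difference is $(B_i-A_iM)A_{i'}^\top$. The only nonzero row of $B_i-A_iM$ is $\gamma\kappa z\,(1,1)$, and $(1,1)A_{i'}^\top=(0,\varepsilon^{1/4})$. This difference therefore has norm $\gamma\kappa\varepsilon$. In both models, the four leaf matrices of block III have determinants $\varepsilon^{3/4},\varepsilon^{3/4},\varepsilon^{1/4},\varepsilon^{1/4}$.

Now take $l-j$ copies of block 0, together with:

- one copy of block I, if $j=1$;
- $j/2$ copies of each of blocks I and II, if $j$ is even;
- one copy of block III, $(j-3)/2$ copies of block I and $(j-1)/2$ copies of block II, if $j\ge3$ is odd.

In the last case, the exponent of $\varepsilon$ in the determinant is $\frac34+\frac{j-3}4=\frac j4$ for leaves $1,2$, and $\frac14+\frac{j-1}4=\frac j4$ for leaves $3,4$. In all three cases,
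$$\min\{|\det A_i|,|\det B_i|\}\ge\gamma^l\varepsilon^{J/4}\qquad(i=1,\dots,4).$$

The norms of $A_i$ and $B_i$ are bounded in terms of $\gamma$ alone. Choose $\theta=\theta(\gamma)\in(0,1)$ so that every $\theta A_i$ and $\theta B_i$ has norm at most $\min\{\gamma,1/4\}$. Since $M=(1-\varepsilon)I_{l-j}\oplus\gamma I_j$, claims 1 and 2 follow.

Both observed covariances have identity diagonal blocks and off-diagonal blocks of norm at most $1/16$, so both are $\succeq I/2$. Their difference has squared Frobenius norm at most $Cl\varepsilon^2$. Claim 3 follows from (11). ∎

**Proof of Theorem 3.** Every model below has $\rho_{\max}$, or $\rho_{\rm loc}$ in part 2, at most $\frac J2\log(1/\varepsilon)+C'l$, where $C'$ depends only on $\gamma$. Choose
$$\varepsilon=\exp\big(-2(\rho-C'l)/J\big).$$
Then $\varepsilon\le1/2$ if $C_\gamma$ is large enough, and $\varepsilon=\Theta(e^{-2\rho/J})$.

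*Part 1.* Take the two models of Lemma 5. In each, attach $p-4$ further observed nodes to node 1 by edges with matrix $\gamma I$. Both models lie in $\mathcal G(p,\rho)$. Call their observed distributions $\mathbb P_1$ and $\mathbb P_0$. The added nodes have the same conditional law in both, so the divergence is still $O(\varepsilon^2)$. By (12) and $\eta\le1/16$, a successful decoder needs $n=\Omega(\varepsilon^{-2}\log(1/\eta))$, even on clean data.

Now let $m\ge1$. By Pinsker's inequality, the total variation distance $\tau$ between $\mathbb P_1$ and $\mathbb P_0$ is $O(\varepsilon)$. Couple the two data matrices so that each pair of corresponding rows differs with probability $\tau$. If $n\tau\le m/2$, then with probability at least $1/2$ at most $m$ rows differ.

Given data from $\mathbb P_1$, the adversary draws the coupled matrix from $\mathbb P_0$ and substitutes it whenever at most $m$ rows differ. The decoder must succeed on clean data from $\mathbb P_0$, so it now outputs the wrong tree with probability at least $1/2-\eta>\eta$. Hence $n>m/(2\tau)=\Omega(m/\varepsilon)$. The two bounds together prove part 1.

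*Part 2.* Take $q=\lfloor p/4\rfloor$ copies of the star of Lemma 5. Join their nodes labeled 1 into a chain by edges with matrix $\gamma I$, and extend the chain by the remaining $p-4q$ observed nodes. Call this model $\mathbb P_0$. Let $\mathbb P_i$ be obtained by replacing copy $i$ with the binary model.

For any two branches at a node, we can choose observed representatives within one copy or among neighbors on the chain. So $\rho_{\rm loc}$ exceeds the largest distance inside a copy by at most $2l\log(1/\gamma)$, and all these models lie in $\mathcal L(p,\rho)$. Their trees are distinct.

Given the observed nodes of copy $i$, the other observed nodes have the same law under $\mathbb P_i$ and $\mathbb P_0$. Thus $\mathrm{KL}(\mathbb P_i\|\mathbb P_0)=O(\varepsilon^2)$. For $q\ge8$, inequality (13) gives $n=\Omega(\varepsilon^{-2}\log p)$. For $q<8$, we have $\log p\le2\log(1/\eta)$. Combining with part 1 proves the claim.

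*Part 3.* Here $j=1$, so only blocks 0 and I occur, and $A_iM-B_i=O(\varepsilon)$ for $i=1,2$. Take an observed hub $h$ and $q=\lfloor(p-1)/2\rfloor$ pairs of leaves. Attach any remaining node to $h$ with matrix $\gamma I$.

Under $\mathbb P_0$, every pair is attached to $h$ with matrices $\theta B_1,\theta B_2$. Under $\mathbb P_i$, pair $i$ is instead attached with matrices $\theta A_1,\theta A_2$ to a hidden node, which is joined to $h$ with matrix $M$. Any path has at most two leaf edges and one internal edge, so these models lie in $\mathcal G(p,\rho)$.

The covariance of pair $i$ together with $h$ is $\succeq I/2$ under both $\mathbb P_i$ and $\mathbb P_0$, and the two versions differ by $O(\varepsilon)$. All other nodes have the same conditional law given these three. Hence $\mathrm{KL}(\mathbb P_i\|\mathbb P_0)=O(\varepsilon^2)$, and we conclude as in part 2. ∎

**Proof of Proposition 3.** In (10), and in its version for the pairing $13|24$, replace $P_i$ by $P_i+\varepsilon Q_i$. At $\varepsilon=0$ both models have nonsingular covariance. By continuity, for all small $\varepsilon$ they satisfy Assumptions 1 and 2 with $j=l$ and with $\lambda,\gamma$ depending only on $l$.

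The observed covariances agree at $\varepsilon=0$ and are polynomial in $\varepsilon$, so (11) bounds their divergence by $O(\varepsilon^2)$. The edge at leaf $i$ has length $|S_i|\log(1/\varepsilon)+O(1)$, and the internal edge has length $O(1)$. Thus $\rho_{\max}\le2\lceil l/4\rceil\log(1/\varepsilon)+O(1)$. Choose $\varepsilon$ so that this bound equals $\rho$, and apply (12). ∎

## F Proofs of results in Section 4.2

We use the following fact [19]. Let $S_n$ be the sample covariance of $n$ independent $\mathcal N(0,I_N)$ vectors, with $N$ fixed. Then $\sqrt n(S_n-I)$ converges in total variation to a symmetric matrix $H$ whose entries on and above the diagonal are independent centered Gaussians, of variance 2 on the diagonal and 1 off it.

**Proof of Theorem 4.** *The model.* Choose $\phi$ with $\cos^2\phi=1/(2-\gamma^{l-1})$. Define unit vectors in $\mathbb R^3\subseteq\mathbb R^l$ by
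$$w_{1},w_2=(\cos\phi,\pm\sin\phi,0),\qquad w_{3},w_4=(\cos\phi,0,\pm\sin\phi).$$
Let $U_i$ be an $l\times l$ orthogonal matrix with first row $w_i$, and let $D=\operatorname{diag}(\delta,1,\dots,1)$ with $\delta\in(0,1)$. On the tree $12|34$, give the internal edge the matrix $\gamma I$ and leaf $i$ the matrix $\gamma DU_i$.

Assumption 2 holds with $j=l$, and $\rho_{\max}=2\log(1/\delta)+3l\log(1/\gamma)$. Choose $\delta$ so that $\rho_{\max}=\rho$. The hypothesis $n=o(e^{2\rho})$ then reads $\sqrt n\,\delta^2\to0$.

For distinct leaves $x,y$,
$$\Sigma_{xy}=\gamma^2\gamma_{xy}\,DU_xU_y^\top D,$$
where $\gamma_{xy}=1$ for siblings and $\gamma_{xy}=\gamma$ otherwise. The $(1,1)$ entry is $O(\delta^2)$, and the other entries of the first row and column are $O(\delta)$.

In an orthogonal matrix, the minor complementary to an entry equals that entry up to sign. So the minor of $\Sigma_{xy}$ complementary to its $(1,1)$ entry has absolute value
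$$\gamma^{2(l-1)}\gamma_{xy}^{l-1}\,|\langle w_x,w_y\rangle|.$$
For siblings, $\langle w_x,w_y\rangle=2\cos^2\phi-1=\gamma^{l-1}\cos^2\phi$. For the other pairs, $\langle w_x,w_y\rangle=\cos^2\phi$. All six minors therefore have the same absolute value $\omega=\gamma^{3(l-1)}\cos^2\phi>0$.

*The law of the plug-in distances.* Write $\Sigma^{(\delta)}$ for the observed covariance. It converges to a nonsingular matrix $\Sigma^{(0)}$. By the fact above, and since nondegenerate Gaussian laws are continuous in total variation, $\sqrt n(\hat\Sigma-\Sigma^{(\delta)})$ converges in total variation to
$$E=(\Sigma^{(0)})^{1/2}H(\Sigma^{(0)})^{1/2}.$$
At a cost of $o(1)$ in total variation, we may thus replace $\hat\Sigma$ by $\Sigma^{(\delta)}+n^{-1/2}E$.

Under $\Sigma^{(0)}$, the first coordinate of each leaf has unit variance and is independent of all other coordinates. Consequently the six entries $\zeta_{xy}=[E_{xy}]_{11}$, $x<y$, are independent standard Gaussians, independent of the other entries of $E$ on and above the diagonal.

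Expand $\det\hat\Sigma_{xy}$. Each term that does not contain the $(1,1)$ entry contains one other entry of the first row and one of the first column. These terms total $O_{\mathbb P}((\delta+n^{-1/2})^2)$. Since $\hat\Sigma_{xx}\to I$ in probability,
$$\frac{\sqrt n\,\det\hat\Sigma_{xy}}{|\det\hat\Sigma_{xx}\det\hat\Sigma_{yy}|^{1/2}}=\alpha_{xy}\zeta_{xy}+\beta_{xy}.$$
Here $\alpha_{xy}$ and $\beta_{xy}$ depend only on the other entries of $E$. In probability, $|\alpha_{xy}|\to\omega$ and $\beta_{xy}=O_{\mathbb P}(\sqrt n\,\delta^2+n^{-1/2})\to0$.

Given those other entries, the six displayed quantities are independent Gaussians with means $\beta_{xy}$ and variances $\alpha_{xy}^2$. By bounded convergence, their joint law converges in total variation to $\mathcal N(0,\omega^2I_6)$. It follows that
$$\big(\hat{\mathrm d}(x,y)-\tfrac12\log n\big)_{x<y}$$
converges in total variation to a vector of six i.i.d. variables.

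*Conclusion.* Permuting the leaf labels gives models in $\mathcal G(4,\rho)$ on the trees $13|24$ and $14|23$, and it leaves this limit unchanged. The laws of the plug-in distances under the three models are therefore within $o(1)$ of one another in total variation. For any decoder based on them, the three success probabilities sum to at most $1+o(1)$. ∎
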